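\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\dist}{Dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\opt}{opt}
\newcommand{\R}{\mathbb R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\bu}{\mathbf u}
\newcommand{\nF}[1]{\|#1\|_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Superfast Refinement of a Tensor Train:\\ the Exact Trade-off between Accuracy\\ and the Number of Entries Read}
\author{Claude}
\date{Autonomous unpublished manuscript}
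\maketitle

\begin{abstract}
A tensor of order $d$ and mode size $n$ has $n^d$ entries. Cross approximation builds a tensor train from very few of them, but no such method can succeed on every input. For matrices, Luan and Pan refined a crude approximation superfast by sampling according to its own leverage scores. We study refinement of tensor trains, where even one row of an unfolding matrix is too long to read.

The input is an arbitrary tensor and a crude train of ranks at most $r$. The benchmark is the best train within principal angle distance $\delta<1$ of the crude one. We prove that a single randomized cross sweep reads $n\cdot{\rm poly}(d,r)$ entries, does not increase the ranks, and attains any fixed Frobenius error ratio above $(1-\delta^2)^{-1/2}$. This ratio is independent of $d$, and we assume no spectral gap, incoherence, or bound on condition numbers. We then determine the whole trade-off: for fixed $d$, $r\ge2$, and $1\le\alpha<d$, the infimum of the ratios attainable from $O(n^\alpha)$ entries, with larger output ranks allowed, is exactly $(1-\delta^{2\lfloor\alpha\rfloor})^{-1/2}$. The upper bound rests on a construction that decreases the distance from $\delta$ to $\delta^L$ without reading any entry. Finally, under a gap condition whose constant is independent of $d$, repeated sweeps come within a factor of $1+\epsilon$ of the globally optimal train at a cost polynomial in $d$, $n$, $r$, and $1/\epsilon$.
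\end{abstract}

\noindent{\bf Abbreviations and Pointers}
\smallskip

ALS, Alternating Least Squares; LRA, low rank approximation; TT, tensor train (Sec.~\ref{sbrief})

\medskip
\noindent{\bf Definitions and Pointers}
\smallskip

$\|\cdot\|$, $\nF{\cdot}$, $\ip{\cdot}{\cdot}$, the spectral norm, the Frobenius norm, and its inner product

$X_{[k]}$, the $k$th unfolding matrix of a tensor $X$ (Sec.~\ref{sbrief})

$\cW$, $\dist(X,\cW)$, a frame and the distance to it (Defs.~\ref{dframe} and \ref{ddist})

$\cX_\delta$, $\opt_\delta(T)$, the competing trains and their least error (Eqn.~(\ref{eopt}))

$Q_k$, $\bar Q_k$, $\Delta_k$, $D_k$, $P$, nested bases and their projections (Sec.~\ref{ssplit})

$\cW^{(L)}$, the enlargement of a frame to level $L$ (Thm.~\ref{tenl})

$\rho$, $l$, $l'$, the bound on the output ranks and the two sample sizes (Alg.~\ref{asweep})

$\widetilde O(\cdot)$ hides factors logarithmic in $d$, $r$, $1/\epsilon$, and $1/\xi$, where $\xi$ is the failure probability

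\section{Introduction}

\subsection{Superfast approximation of tensors: motivation and the known algorithms}

An algorithm is called {\em superfast} if its cost is far below the size of its input. Such an algorithm can overlook an isolated large entry, and so it needs some additional information in order to compute an accurate LRA. Luan and Pan \cite{LP} took this information from a crude LRA. They ran the ALS method on rows and columns sampled according to the leverage scores of the current factors. Their analysis assumes that the initial subspace lies within principal angle distance $1/2$ of the optimal one and that $\sigma_{r+1}\le\sigma_r/2$. They asked whether these assumptions can be relaxed.

The motivating example of an immense matrix in \cite{LP} is an unfolding of a tensor. For that example, reading whole rows and columns is still too costly: they have about $n^{d/2}$ entries at best. In practice one applies TT-cross \cite{OT10}, the tensor version of cross approximation, which reads only polynomially many entries. Its known error bounds are conditional on the quality of the selected indices (see Sec.~\ref{srel}). The TT-SVD algorithm \cite{O11} is always within a factor of $\sqrt{d-1}$ of optimal, but it reads all $n^d$ entries.

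We ask how much accuracy a crude train can buy, and at what cost in entries.

\subsection{Some background (briefly)}\label{sbrief}

Let $X$ be a real $n\times\dots\times n$ tensor of order $d\ge2$. Its $k$th {\em unfolding} is the $n^k\times n^{d-k}$ matrix $X_{[k]}$ whose rows are indexed by the first $k$ indices. The ranks of $X_{[1]},\dots,X_{[d-1]}$ are the {\em TT ranks} of $X$. If they are at most $r$, then $X$ can be stored as a {\em train}
$$X(i_1,\dots,i_d)=G_1(i_1)G_2(i_2)\cdots G_d(i_d)$$
of matrices of size at most $r\times r$. Orthogonalization of a train from right to left gives, in a compressed form, orthonormal bases $W_1,\dots,W_{d-1}$ of subspaces that contain the rows of its unfoldings \cite{O11}. We call this sequence a {\em frame} and denote it by $\cW$.

\subsection{The refinement problem}

We can read the entries of an arbitrary tensor $T$, and we are given the frame $\cW$ of a crude train of ranks at most $r$. Let $\dist(X,\cW)$ be the largest principal angle distance from the row space of $X_{[k]}$ to the range of $W_k$, over all $k$. For $0\le\delta<1$ write
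\begin{equation}\label{eopt}
\cX_\delta:=\{X:\ \dist(X,\cW)\le\delta\},\qquad
\opt_\delta(T):=\min_{X\in\cX_\delta}\nF{T-X}.
\end{equation}
The {\em error ratio} of an output $Y$ is $\nF{T-Y}/\opt_\delta(T)$.

All tensors in $\cX_\delta$ have TT ranks at most $r$. If a best approximation of these ranks lies within distance $\delta$ of $\cW$, as assumed in \cite{LP} for $d=2$ and $\delta=1/2$, then $\opt_\delta(T)$ is the globally optimal error. The error ratio of the crude train itself can be arbitrarily large.

\subsection{Deterministic refinement}

We rely on two deterministic facts. First, an exact ALS sweep has error ratio at most $(1-\delta^2)^{-1/2}$, whatever the number of its steps (Thm.~\ref{tdet}). Second, the row spaces of the unfoldings of one tensor are nested, and so the frame at later positions carries information about its own errors at earlier positions. This lets us enlarge $\cW$, without looking at $T$, to subspaces of dimension at most $r(dnr^2)^{L-1}$ that lie within distance $\delta^L$ of every tensor in $\cX_\delta$ (Thm.~\ref{tenl}).

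\subsection{Superfast randomized refinement and its limits}

Our Alg.~\ref{asweep} is a TT-cross sweep whose indices are sampled according to leverage scores. For $d=2$ it reduces to two consecutive half-steps of \cite[Alg.~5.1]{LP}. We prove the following results, stated here for a fixed failure probability.

\begin{enumerate}
\item {\em One sweep} (Thm.~\ref{tmain} for $L=1$). By reading $\widetilde O(d^3nr^3\epsilon^{-4})$ entries, in polynomial time, we obtain a train of ranks at most $r$ with error ratio at most $(1-(\delta+\epsilon)^2)^{-1/2}$.

\item {\em Any accuracy with no gap} (Thm.~\ref{tmain} for $L\ge2$). By reading $n^L(dr^2)^{L}\,{\rm poly}(d,r,1/\epsilon)$ entries we decrease the ratio to $(1-(\delta^L+\epsilon)^2)^{-1/2}$. The output ranks are $O(dr/\epsilon^2)$.

\item {\em A matching lower bound} (Thm.~\ref{tlow}). To improve on the ratio $(1-\delta^{2L})^{-1/2}$ by any fixed amount, every algorithm must read $\Omega(n^{L+1})$ entries, already for $r=2$ and any $d>L$.

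\item {\em Linear convergence under a gap} (Thm.~\ref{tgap}). Let the nonzero singular values of the unfoldings of an optimal train exceed its error by a factor of $6/\sqrt{1-\delta^2}$, and let this train lie in $\cX_\delta$. Then $O(\log(2/\epsilon))$ sweeps of the first kind come within a factor of $1+\epsilon$ of the global optimum.
\end{enumerate}

For example, let $\delta=1/2$ and $d>3$. The optimal ratios at costs linear, quadratic, and cubic in $n$ are about $1.155$, $1.033$, and $1.008$. The ratio $1+\epsilon$ costs $n^{\frac12\log_2(1/\epsilon)+O(1)}$ entries when $d$ exceeds this exponent. Thus the gap assumption can be dropped altogether, and we know the price of dropping it.

\subsection{Related Works}\label{srel}

Savostyanov \cite{S14} and Osinsky \cite{Os19} bound the entrywise error of TT-cross for specially chosen index sets, such as those of maximal volume. Qin et al.\ \cite{Q22} bound the Frobenius error in terms of the conditioning of given index sets. These bounds grow with $d$ and do not say how to find the sets superfast. Hayes, Qiu, and Shi \cite{HQS26} improve interpolation-based trains by oversampling; they point out the difficulty of controlling error propagation when the indices are selected independently at different positions.

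The algorithms closest to our sweep are those of Nouy \cite{N19} and of Haberstich, Nouy, and Perrin \cite{HNP23}. They build nested subspaces by principal component analysis of sampled fibers, and \cite{HNP23} projects onto these subspaces by optimally weighted least squares. We use the same scheme. They draw the remaining indices from a fixed reference measure, and their error bounds assume that the empirical principal components are accurate. We draw these indices from the crude train and prove the required accuracy.

TT-ALS is studied in \cite{HRS12}, and its local convergence with exact steps in \cite{RU13}. Bharadwaj et al.\ \cite{BRMR24} implement its steps with leverage score sampling \cite{DMM08}; their guarantee concerns one least squares problem at a time. Sketching algorithms \cite{KVV23,CDF26} have global guarantees, but their sketches involve all entries of an unstructured tensor. TT completion \cite{CLX22} uses about $n^{d/2}$ uniformly sampled entries of an incoherent tensor.

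For $d=2$, Thm.~\ref{tdet} is a form of the structural bound for range finders \cite[Thm.~9.1]{HMT11}. The orthogonal splitting of Sec.~\ref{ssplit} is standard \cite{O11,LOV15,GLD22}. The subspaces of Sec.~\ref{senl} are related to the spaces of multiple excitations of a matrix product state \cite{WNVC13}. Lemma~\ref{lgrow} is a curvature estimate of the kind proved in \cite{BEU23}. To our knowledge, the bound $\delta^L$ and the four results above are new.

\subsection{Organization of the paper}

Sec.~\ref{sback} fixes notation, Sec.~\ref{sdet} proves the two deterministic facts, and Sec.~\ref{ssamp} recalls sampling. In Sec.~\ref{salg} we state and analyze the algorithm. Sec.~\ref{slow} proves the lower bounds, and Sec.~\ref{sconc} lists the remaining questions. The Appendix proves the sampling lemma.

\section{Background}\label{sback}

\subsection{Frames and distance}

We identify tensors with vectors in $\R^{n^d}$. Thus $X_{[0]}$ is a row and $X_{[d]}$ is a column. We write $\row(F):=\range(F^T)$. A row of $X_{[k]}$ is a concatenation of rows of $X_{[j]}$ for $j>k$, and similarly for columns. Hence
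\begin{equation}\label{enest}
\row(X_{[k]})\subseteq\R^{n^{j-k}}\otimes\row(X_{[j]}),\qquad
\range(X_{[j]})\subseteq\range(X_{[k]})\otimes\R^{n^{j-k}}.
\end{equation}

\begin{definition}\label{dframe}
A {\em test family} $\cW$ consists of matrices $W_k\in\R^{n^{d-k}\times r_k}$ with orthonormal columns, $k=1,\dots,d-1$, together with $W_d:=1$. The numbers $r_k\ge1$ are its {\em widths}. It is a {\em frame} if $W_{k-1}=(I_n\otimes W_k)K_k$ for $k=2,\dots,d$. A frame is given by the small matrices $K_k$.
\end{definition}

\begin{definition}\label{ddist}
$\dist(X,\cW)$ is the least $\delta\ge0$ such that $\|v-W_kW_k^Tv\|\le\delta\|v\|$ for all $k$ and all $v\in\row(X_{[k]})$.
\end{definition}

For two subspaces of equal dimension this is the principal angle distance of \cite{LP}, and it is then symmetric in the two subspaces \cite[Sec.~2.5]{GL13}. Let $\dist(X,\cW)\le\delta$. By applying the definition to each row, we obtain for every matrix $F$ that
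\begin{equation}\label{erows}
\nF{FX_{[k]}(I-W_kW_k^T)}\le\delta\,\nF{FX_{[k]}}.
\end{equation}
If $\delta<1$, then $W_k^T$ is injective on $\row(X_{[k]})$, and so $X_{[k]}$ has rank at most $r_k$. The inequalities (\ref{erows}) characterize $\cX_\delta$. This set is therefore closed, and the minimum in (\ref{eopt}) is attained.

\subsection{Nested bases and orthogonal splitting}\label{ssplit}

A sweep generates matrices
$$Q_0:=1,\qquad \bar Q_k:=Q_{k-1}\otimes I_n\quad(k\le d),\qquad Q_k:=\bar Q_kC_k\quad(k<d),$$
where each {\em core} $C_k$ has orthonormal columns. Let $P_k:=Q_kQ_k^T\otimes I_{n^{d-k}}$. These are orthogonal projections of $\R^{n^d}$ with decreasing ranges, and $P_0=I$. Write
$$P:=P_{d-1},\qquad D_k:=P_{k-1}-P_k,\qquad \Delta_k:=\bar Q_k(I-C_kC_k^T)\bar Q_k^T\quad(1\le k<d).$$
Then $D_1,\dots,D_{d-1}$ are mutually orthogonal projections with sum $I-P$. For every $X$,
\begin{equation}\label{esplit}
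(D_kX)_{[k]}=\Delta_kX_{[k]},\qquad \sum_{k<d}\nF{D_kX}^2=\nF{(I-P)X}^2 .
\end{equation}
If $Y=PY$, then $\range(Y_{[k]})\subseteq\range(Q_k)$ for all $k<d$.

\subsection{Hard inputs for superfast approximation}

The next lemma is a quantitative form of \cite[Example 2.1]{LP}. With $N=n^d$ it shows that some prior information about $T$ is indispensable.

\begin{lemma}\label{lspike}
Let $T$ be drawn uniformly from $N$ distinct tensors, each having one entry $1$ and all other entries $0$. Let a randomized adaptive algorithm read at most $q$ entries and output $Y$. Then for $0<\kappa<1$,
$${\rm Prob}\{\nF{T-Y}^2\le1-\kappa\}\le(q+1/\kappa)/N.$$
\end{lemma}

\begin{proof}
Fix the random choices of the algorithm, and let $Y_0$ be its output on the zero tensor. It also outputs $Y_0$ on all but at most $q$ of the $N$ inputs. If $\nF{T-Y_0}^2\le1-\kappa$, then $Y_0\ne0$ and
$$2\ip{T}{Y_0}\ge\kappa+\nF{Y_0}^2\ge2\sqrt\kappa\,\nF{Y_0}.$$
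At most $1/\kappa$ entries of $Y_0$ can be this large.
\end{proof}

\section{Deterministic refinement of a tensor train}\label{sdet}

\subsection{A single exact sweep}

The following proof is the model for our analysis in Sec.~\ref{salg}.

\begin{theorem}\label{tdet}
Let $\cW$ be a test family. For $k=1,\dots,d-1$ choose $C_k$ whose range contains that of $\bar Q_k^TT_{[k]}W_k$, and let $Y:=PT$. If $\dist(X,\cW)\le\delta<1$, then
$$\nF{T-Y}\le(1-\delta^2)^{-1/2}\,\nF{T-X}.$$
\end{theorem}

\begin{proof}
The choice of $C_k$ gives $\Delta_kT_{[k]}W_k=0$. By (\ref{erows}),
$$|\ip{D_kT}{D_kX}|=|\ip{\Delta_kT_{[k]}}{\Delta_kX_{[k]}(I-W_kW_k^T)}|\le\delta\,\nF{D_kT}\nF{D_kX}.$$
Write $a:=\nF{T-Y}$ and $x:=\nF{X-Y}$. Sum over $k$ and apply the Cauchy--Schwarz inequality and (\ref{esplit}). Since $(I-P)Y=0$, this gives $|\ip{T-Y}{X-Y}|\le\delta ax$. Hence
$$\nF{T-X}^2\ge a^2-2\delta ax+x^2\ge(1-\delta^2)a^2.\qedhere$$
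\end{proof}

\subsection{Improving a frame without reading the tensor}\label{senl}

\begin{theorem}\label{tenl}
For every frame $\cW$ of widths at most $r$ and every integer $L\ge1$ there is a test family $\cW^{(L)}$ of widths at most $w_L:=r(dnr^2)^{L-1}$ such that
$$\dist(X,\cW^{(L)})\le\dist(X,\cW)^L\quad\text{for all tensors }X.$$
All columns of its matrices have TT ranks at most $r^2$. Their trains can be computed from $\cW$ in time polynomial in $d$, $n$, and $w_L$.
\end{theorem}

\begin{proof}
For $1\le k\le j\le d$ let $\mathbb L_{k,j}$ be the smallest subspace of $\R^{n^{j-k}}$ such that
$$\range(W_k)\subseteq\mathbb L_{k,j}\otimes\R^{n^{d-j}}.$$
Then $\mathbb L_{k,k}=\R$ and $\mathbb L_{k,d}=\range(W_k)$. By minimality, $\mathbb L_{k,j}\subseteq\mathbb L_{k,j-1}\otimes\R^n$ for $j>k$.

Reshape each column of $W_k$ into an $n^{j-k}\times n^{d-j}$ matrix. Its rows lie in $\range(W_j)$ because $\cW$ is a frame, and so its rank is at most $r$. The space $\mathbb L_{k,j}$ is the sum of the ranges of these matrices. Therefore $\dim\mathbb L_{k,j}\le r^2$.

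Let $\mathbb D_{k,j}$ be the orthogonal complement of $\mathbb L_{k,j}$ in $\mathbb L_{k,j-1}\otimes\R^n$. Its dimension is at most $nr^2$. By telescoping we obtain the orthogonal decomposition
\begin{equation}\label{efirst}
\R^{n^{d-k}}=\range(W_k)\oplus\bigoplus_{j=k+1}^d\mathbb D_{k,j}\otimes\R^{n^{d-j}}.
\end{equation}
Its $j$th term consists of the vectors that first depart from the frame at position $j$. We resume the frame after that position. Namely, let $\mathbb W_k^{(1)}:=\range(W_k)$ and
\begin{equation}\label{eenl}
\mathbb W_k^{(L+1)}:=\range(W_k)\oplus\bigoplus_{j=k+1}^d\mathbb D_{k,j}\otimes\mathbb W_j^{(L)},\qquad k=1,\dots,d.
\end{equation}
Let $\cW^{(L)}$ consist of orthonormal bases of the spaces $\mathbb W_k^{(L)}$. The bound on the widths follows by induction, since $r+(d-1)nr^2w_L\le w_{L+1}$.

Write $\delta:=\dist(X,\cW)$ and assume the distance bound for $L$. Decompose $v\in\row(X_{[k]})$ according to (\ref{efirst}) as $v=v_0+\sum_{j>k}v_j$. Then $\sum_{j>k}\|v_j\|^2\le\delta^2\|v\|^2$.

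The projection that maps $v$ to $v_j$ acts only on the first $j-k$ indices. Hence (\ref{enest}) gives $v_j\in\mathbb D_{k,j}\otimes\row(X_{[j]})$. Thus $v_j=\sum_i f_i\otimes g_i$, where the $f_i$ form an orthonormal basis of $\mathbb D_{k,j}$ and $g_i\in\row(X_{[j]})$. Apply the induction hypothesis to each $g_i$. It shows that $v_j$ lies within $\delta^L\|v_j\|$ of $\mathbb D_{k,j}\otimes\mathbb W_j^{(L)}$.

The errors for distinct $j$ lie in distinct terms of (\ref{efirst}), and so they are orthogonal. The squared distance from $v$ to $\mathbb W_k^{(L+1)}$ is therefore at most
$$\delta^{2L}\sum_{j>k}\|v_j\|^2\le\delta^{2L+2}\|v\|^2 .$$

It remains to compute the bases. View $W_k$ as a tensor whose last index is its column index. By carrying this index along the given cores we obtain a train of ranks at most $r^2$. The spaces $\mathbb L_{k,j}$ are the ranges of its unfoldings, and TT rounding with zero tolerance \cite{O11} gives their nested orthonormal bases. Completing each core to an orthogonal matrix gives a basis of $\mathbb D_{k,j}$ made of trains of ranks at most $r^2$. The Kronecker products in (\ref{eenl}) just concatenate such trains.
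\end{proof}

\section{Leverage Scores, Sampling and Scaling Matrices}\label{ssamp}

\begin{definition}[see \cite{DMM08}]
Let $W\in\R^{N\times p}$ have orthonormal columns and rows $w_1^T,\dots,w_N^T$. Its {\em leverage scores} $\|w_i\|^2$ define the probabilities $\pi_i:=\|w_i\|^2/p$. An {\em $l$-sample for $W$} is an $l\times N$ matrix with independent rows. Each row equals, with probability $\pi_i$, the $i$th coordinate vector divided by $\sqrt{l\pi_i}$.
\end{definition}

We need only the following standard estimates (see the Appendix).

\begin{lemma}\label{lsamp}
Let $S$ be an $l$-sample for $W\in\R^{N\times p}$, and let $F$ be a fixed matrix with $N$ columns. Then

{\rm(i)} $\mathbb E\,S^TSW=W$ and $\mathbb E\,\nF{F(S^TSW-W)}^2\le\frac pl\nF F^2$;

{\rm(ii)} the least eigenvalue of $W^TS^TSW$ exceeds $1/2$ with probability at least $1-p\exp(-\frac{l}{8p})$.
\end{lemma}

\begin{remark}\label{rsamp}
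We never list the $N$ probabilities. The distribution $\pi$ is obtained by choosing a column of $W$ uniformly and then choosing an index with probability equal to the square of its entry in that column. If the column is a train, then the index can be drawn one coordinate at a time, in time polynomial in $d$, $n$, and the ranks \cite{FV12,BRMR24}. The sampled row of $W$ is computed by multiplying cores.
\end{remark}

\section{Randomized refinement: an algorithm and analysis}\label{salg}

\subsection{The algorithm}

\begin{algorithm}[Randomized cross sweep]\label{asweep}\leavevmode
\begin{description}
\item[{\sc Input:}] Access to the entries of $T$, a test family $\cW$, and positive integers $\rho$, $l$, $l'$.
\item[{\sc Initialization:}] $Q_0:=1$.
\item[{\sc Computations:}] {\bf FOR} $k=1,\dots,d$ {\bf DO:}
\begin{enumerate}
\item Independently draw an $l$-sample $S_k$ for $Q_{k-1}$ and an $l'$-sample $H_k$ for $W_k$.
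\item Read the entries of $T$ that make up the cross $B_k:=(S_k\otimes I_n)\,T_{[k]}H_k^T$.
\item Compute $Z_k:=\big((S_kQ_{k-1})^+\otimes I_n\big)\,B_k\,(H_kW_k)$, where $^+$ denotes the pseudo inverse.
\item If $k<d$, let $C_k$ consist of the $\rho_k$ top left singular vectors of $Z_k$, where $\rho_k$ is the least of $\rho$ and the two dimensions of $Z_k$. Let $Q_k:=\bar Q_kC_k$, stored by its cores.
\end{enumerate}
{\bf END FOR}
\item[{\sc Output:}] The train $Y:=\bar Q_dZ_d$, with cores $C_1,\dots,C_{d-1},Z_d$.
\end{description}
\end{algorithm}

The algorithm reads at most $dnll'$ entries. The $k$th TT rank of $Y$ exceeds neither $\rho$ nor the width of $W_k$. If the columns of the test matrices are given as trains, then by Remark~\ref{rsamp} the running time is polynomial in $d$, $n$, $\rho$, $l$, $l'$, and the total size of these trains. We assume exact arithmetic and count the SVD as a polynomial-time operation.

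\subsection{The basic estimate}

We show that sampling almost preserves the angle bound in the proof of Thm.~\ref{tdet}.

\begin{theorem}\label{tbasic}
Let $\cW$ be a test family of widths at most $w$. Let $\cX$ be a nonempty closed set of tensors $X$ that have TT ranks at most $r$ and satisfy $\dist(X,\cW)\le\delta$. Write $e:=\min_{X\in\cX}\nF{T-X}$. Fix $\eta,\xi\in(0,1)$. Suppose that $\rho\ge w$ or $\rho\ge r+4dr/\eta^2$, and let
\begin{equation}\label{esizes}
l:=\Big\lceil\max\Big\{\frac{32d\rho}{\xi\eta^2},\ 8\rho\ln\frac{4d\rho}{\xi}\Big\}\Big\rceil,\qquad
l':=\Big\lceil\frac{4drw}{\xi\eta^2}\Big\rceil .
\end{equation}
Then with probability at least $1-\xi$ the output of Alg.~\ref{asweep} satisfies, for all $X\in\cX$ simultaneously,
\begin{equation}\label{eangle}
|\ip{T-Y}{X-Y}|\le(\delta+7\eta)\,\max\{\nF{T-Y},\,e\}\,\nF{X-Y}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $X^\circ\in\cX$ such that $E:=T-X^\circ$ has norm $e$. Let the columns of $V_k$ form an orthonormal basis of $\row(X^\circ_{[k]})$. Write
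$$b:=\nF{(I-P)T},\qquad \widehat W_k:=H_k^TH_kW_k,$$
$$N_k:=\big((S_kQ_{k-1})^+S_k\otimes I_n\big)T_{[k]}-\bar Q_k^TT_{[k]}.$$
Then $\widehat W_d=1$ and
\begin{equation}\label{eZ}
Z_k=(\bar Q_k^TT_{[k]}+N_k)\widehat W_k,\qquad Y=PT+\bar Q_dN_d .
\end{equation}
We first deduce (\ref{eangle}) from the following properties:

\smallskip
(1) $\sum_{k\le d}\nF{N_k\widehat W_k}^2\le\eta^2b^2$;

(2) $\sum_{k<d}\nF{E_{[k]}(\widehat W_k-W_k)}^2\le\eta^2e^2$;

(3) $\|V_k^T(\widehat W_k-W_k)\|\le\eta$ for all $k<d$.
\smallskip

\noindent{\bf Sampling errors.} Let $k<d$. Since $\Delta_k=\Delta_k\bar Q_k\bar Q_k^T$, Eqn.~(\ref{eZ}) implies that
\begin{equation}\label{eJ}
\Delta_kT_{[k]}W_k=\Delta_k\bar Q_kZ_k-J_k,
\end{equation}
where
$$J_k:=\Delta_k\bar Q_kN_k\widehat W_k+\Delta_kE_{[k]}(\widehat W_k-W_k)+\Delta_kX^\circ_{[k]}V_k\,V_k^T(\widehat W_k-W_k).$$
By (3), the last term has Frobenius norm at most $\eta\nF{D_kX^\circ}$. By (\ref{esplit}),
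$$\sum_{k<d}\nF{D_kX^\circ}^2=\nF{(I-P)(T-E)}^2\le(b+e)^2.$$
Together with (1) and (2) this gives
\begin{equation}\label{eJsum}
\Big(\sum_{k<d}\nF{J_k}^2\Big)^{1/2}\le\eta b+\eta e+\eta(b+e)=2\eta(b+e).
\end{equation}

\noindent{\bf Truncation errors.} The number $s_k:=\|\Delta_k\bar Q_kZ_k\|$ is the $(\rho+1)$st singular value of $Z_k$, taken to be $0$ if there is none. In particular, $s_k=0$ if $\rho\ge w$. In the other case, note that $Z_k$ differs from the matrix $\bar Q_k^TX^\circ_{[k]}\widehat W_k$ of rank at most $r$ by a matrix of Frobenius norm at most
$$\nF{E_{[k]}\widehat W_k}+\nF{N_k\widehat W_k}\le(1+\eta)e+\eta b\le2(b+e).$$
The Eckart--Young--Mirsky theorem yields $(\rho-r)s_k^2\le4(b+e)^2$. In both cases,
\begin{equation}\label{etrunc}
\Big(\sum_{k<d}rs_k^2\Big)^{1/2}\le\eta(b+e).
\end{equation}

\noindent{\bf The angle bound.} For any $X\in\cX$,
$$\ip{D_kT}{D_kX}=\ip{\Delta_kT_{[k]}W_k}{\Delta_kX_{[k]}W_k}+\ip{\Delta_kT_{[k]}}{\Delta_kX_{[k]}(I-W_kW_k^T)}.$$
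The matrix $\Delta_kX_{[k]}W_k$ has rank at most $r$, and so its nuclear norm is at most $\sqrt r\,\nF{D_kX}$. Apply (\ref{eJ}) to the first term and (\ref{erows}) to the second:
$$|\ip{D_kT}{D_kX}|\le\big(\sqrt r\,s_k+\nF{J_k}+\delta\nF{D_kT}\big)\nF{D_kX}.$$
Sum over $k$ by using the Cauchy--Schwarz inequality, (\ref{esplit}), (\ref{eJsum}), and (\ref{etrunc}):
$$|\ip{(I-P)T}{(I-P)X}|\le\big(\delta b+3\eta(b+e)\big)\nF{(I-P)X}.$$
Since $(I-P)Y=0$, we have $\nF{(I-P)X}\le\nF{X-Y}$, $b\le\nF{T-Y}$, and
$$\ip{T-Y}{X-Y}=\ip{(I-P)T}{(I-P)X}+\ip{PT-Y}{X-Y}.$$
By (\ref{eZ}) and (1), $\nF{PT-Y}\le\eta b$. Bound (\ref{eangle}) follows.

It remains to show that (1)--(3) hold with probability at least $1-\xi$.

\smallskip
\noindent{\bf Property (1).} Condition on the first $k-1$ steps, and write $Q:=Q_{k-1}$ and $S:=S_k$. Let $R:=(I-QQ^T)T_{[k-1]}$ and $b_k:=\nF R=\nF{(I-P_{k-1})T}$. Let $\mathcal G_k$ be the event that the least eigenvalue of $Q^TS^TSQ$ exceeds $1/2$. By Lemma~\ref{lsamp}(ii) and (\ref{esizes}), it fails with probability at most $\xi/(4d)$.

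On $\mathcal G_k$ we have $(SQ)^+SQ=I$, and so $N_k$ is a reshaping of
$$(SQ)^+SR=(Q^TS^TSQ)^{-1}(S^TSQ-Q)^TR .$$
Here we used $Q^TR=0$. Lemma~\ref{lsamp}(i) gives $\mathbb E\,[\mathbf 1_{\mathcal G_k}\nF{N_k}^2]\le4\rho b_k^2/l$. The matrix $H_k$ is independent of $N_k$ and $\mathcal G_k$. By the same lemma, multiplication by $\widehat W_k$ increases this expectation by a factor of at most $1+w/l'\le2$.

Let $\nu_k:=\mathbf 1_{\mathcal G_k}\nF{N_k\widehat W_k}^2/b_k^2$, with $0/0:=0$. We have shown that $\mathbb E\,\nu_k\le8\rho/l$. By Markov's inequality, $\sum_k\nu_k\le\eta^2$ with probability at least $1-\xi/4$. Finally, $b_k\le b$ for every outcome, because the ranges of the $P_k$ decrease. Hence (1) fails with probability at most $\xi/2$.

\smallskip
\noindent{\bf Properties (2) and (3).} The matrices $E_{[k]}$ and $V_k$ are not random. By Lemma~\ref{lsamp}(i), the sum in (2) has expectation at most $dwe^2/l'$, and $\sum_k\nF{V_k^T(\widehat W_k-W_k)}^2$ has expectation at most $dwr/l'$. By Markov's inequality, each of the two properties fails with probability at most $\xi/4$.
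\end{proof}

\begin{remark}
All sampled rows of a cross share the same sampled columns. This is why the sampling error of the large part $X^\circ$ of $T$ enters $J_k$ only through the small matrix $\Delta_kX^\circ_{[k]}$. As a result, neither $\nF T$ nor a condition number appears in our bounds.
\end{remark}

\subsection{Main Theorem: an output error bound with no gap}

\begin{theorem}\label{tmain}
Let $T$ be any tensor and let $\cW$ be a frame of widths at most $r$. Fix an integer $L\ge1$, $\delta\in[0,1)$, and $\epsilon,\xi\in(0,1)$ such that $\mu:=\delta^L+\epsilon<1$. Write $\eta:=\epsilon/7$. Let $\rho:=r$ if $L=1$, and $\rho:=r+\lceil4dr/\eta^2\rceil$ otherwise. Apply Alg.~\ref{asweep} to $\cW^{(L)}$, with the sample sizes (\ref{esizes}) for $w=w_L$.

The algorithm outputs a train $Y$ of ranks at most $\rho$. The number of entries it reads is
$$\widetilde O\big(d^3nr^3\epsilon^{-4}\xi^{-2}\big)\ \text{ if }L=1,\qquad
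\widetilde O\big(d^4nr^3(dnr^2)^{L-1}\epsilon^{-6}\xi^{-2}\big)\ \text{ if }L\ge2,$$
and its running time is polynomial in this bound. With probability at least $1-\xi$,
\begin{equation}\label{emain}
\nF{T-Y}\le\frac{\opt_\delta(T)}{\sqrt{1-\mu^2}},
\end{equation}
and every tensor $\widehat X\in\cX_\delta$ nearest to $Y$ satisfies
\begin{equation}\label{eproper}
\nF{T-\widehat X}^2\le\Big(1+\frac{8\mu}{1-\mu^2}\Big)\opt_\delta(T)^2 .
\end{equation}
\end{theorem}

\begin{proof}
The cost bounds follow by substituting (\ref{esizes}) into $dnll'$. By Thm.~\ref{tenl}, we can apply Thm.~\ref{tbasic} to $\cW^{(L)}$ and $\cX=\cX_\delta$, with $\delta^L$ in place of $\delta$. Write $a:=\nF{T-Y}$, $e:=\opt_\delta(T)$, and $m:=\max\{a,e\}$. Bound (\ref{eangle}) says that
\begin{equation}\label{epyth}
\Big|\,\nF{T-X}^2-a^2-\nF{X-Y}^2\Big|\le2\mu m\,\nF{X-Y}\quad\text{for all }X\in\cX_\delta .
\end{equation}
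Let $X^\circ\in\cX_\delta$ attain the error $e$, and let $x:=\nF{X^\circ-Y}$. If $a\ge e$, then
$$e^2\ge a^2-2\mu ax+x^2\ge(1-\mu^2)a^2.$$
So in all cases $m\le e/\sqrt{1-\mu^2}$, which proves (\ref{emain}).

Next, $\nF{\widehat X-Y}\le x\le a+e\le2m$. Apply (\ref{epyth}) first to $\widehat X$ and then to $X^\circ$:
$$\nF{T-\widehat X}^2\le a^2+x^2+2\mu mx\le e^2+4\mu mx\le e^2+8\mu m^2 .$$
This proves (\ref{eproper}).
\end{proof}

\begin{remark}
The computation of $Y$ does not use $\delta$. Bound (\ref{eproper}) shows that, for known $\delta$ and small $\mu$, the entries read also determine a near-optimal train of the original ranks. We do not claim that $\widehat X$ can be computed from $Y$ in polynomial time.
\end{remark}

\subsection{Linear convergence under a gap assumption}

A gap lets us replace the enlargement of the frame by iteration. Fix ranks $r_1,\dots,r_{d-1}\le r$, and let $\mathcal M$ be the closed set of tensors whose TT ranks do not exceed them. Write
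$$\sigma(X):=\min_{1\le k<d}\sigma_{r_k}(X_{[k]}),$$
where $\sigma_j$ denotes the $j$th largest singular value. In this subsection $X^*$ is a best approximation of $T$ in $\mathcal M$, $e:=\nF{T-X^*}$, and $\sigma:=\sigma(X^*)$. We assume that $\sigma>0$.

\begin{lemma}\label{lgrow}
Let $Y\in\mathcal M$ and $h:=\nF{Y-X^*}<\sigma$. Then $Y$ has TT ranks exactly $r_k$, the frame $\cW_Y$ of its row spaces satisfies $\dist(X^*,\cW_Y)\le h/\sigma$, and
$$\nF{T-Y}^2\ge e^2+(1-2e/\sigma)\,h^2 .$$
\end{lemma}

\begin{proof}
Let $V_k$ and $W_k$ be orthonormal bases of $\row(X^*_{[k]})$ and $\row(Y_{[k]})$. Then
$$\sigma\|V_k^T(I-W_kW_k^T)\|\le\|X^*_{[k]}(I-W_kW_k^T)\|=\|(X^*-Y)_{[k]}(I-W_kW_k^T)\|\le h.$$
This proves the first two claims. The two subspaces have equal dimension, and so also $\|W_k^T(I-V_kV_k^T)\|\le h/\sigma$.

Use the notation of Sec.~\ref{ssplit} for orthonormal bases $Q_k$ of the spaces $\range(X^*_{[k]})$, which are nested by (\ref{enest}). Let $V_d:=1$. Suppose that a tensor $Z$ has the form $Z_{[k]}=\bar Q_kGV_k^T$ for some $k\le d$ and some matrix $G$. By (\ref{enest}), $\range(Z_{[j]})\subseteq\range(Q_j)$ for $j<k$, and $\row(Z_{[j]})\subseteq\range(V_j)$ for $j\ge k$. Hence $X^*+tZ\in\mathcal M$ for all real $t$. By the optimality of $X^*$, the residual $E:=T-X^*$ is orthogonal to $Z$.

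This applies to $Z=P(Y-X^*)$ and to $Z_{[k]}=\Delta_kY_{[k]}V_kV_k^T$. Since $D_kX^*=0$, we obtain
$$|\ip{E}{Y-X^*}|=\Big|\sum_{k<d}\ip{\Delta_kE_{[k]}}{\Delta_kY_{[k]}(I-V_kV_k^T)}\Big|
\le\frac h\sigma\sum_{k<d}\nF{D_kE}\nF{D_k(Y-X^*)}\le\frac{eh^2}{\sigma}.$$
Substitute this into $\nF{T-Y}^2=e^2-2\ip{E}{Y-X^*}+h^2$.
\end{proof}

\begin{theorem}\label{tgap}
Let a frame $\cW$ of widths $r_k$ satisfy $\dist(X^*,\cW)\le\delta<1$, and let
$$\sigma\ge\frac{6e}{\sqrt{1-\delta^2}}.$$
Fix $\epsilon,\xi\in(0,1)$ and let $\tau:=\lceil\log_2(2/\sqrt\epsilon)\rceil$. Perform $\tau+1$ sweeps as in Thm.~\ref{tmain} for $L=1$, each with failure probability $\xi/(\tau+1)$. The first sweep uses $\cW$ and the accuracy parameter $(1-\delta)/2$. Each later sweep uses the frame of the previous output and the accuracy parameter $\sqrt\epsilon/10$.

Then with probability at least $1-\xi$ the last output $Y\in\mathcal M$ satisfies
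$$\nF{T-Y}\le(1+\epsilon)\min_{X\in\mathcal M}\nF{T-X}.$$
The sweeps read $\widetilde O\big(d^3nr^3(\epsilon^{-2}+(1-\delta)^{-4})\xi^{-2}\big)$ entries in total.
\end{theorem}

\begin{proof}
Consider a sweep whose output $Y\in\mathcal M$ satisfies $\nF{T-Y}\le e/\sqrt{1-\mu^2}$, where
\begin{equation}\label{ecase}
e/\sqrt{1-\mu^2}\le\sigma/4 .
\end{equation}
Then $h:=\nF{Y-X^*}\le\sigma/2$, and Lemma~\ref{lgrow} gives
$$\frac{h^2}{2}\le\nF{T-Y}^2-e^2\le\frac{e^2\mu^2}{1-\mu^2}\le\frac{\sigma^2\mu^2}{16}.$$
Hence $\dist(X^*,\cW_Y)\le h/\sigma\le\mu/2$.

For the first sweep $\mu=(1+\delta)/2$. Then $1-\mu^2\ge(1-\delta^2)/2$, and (\ref{ecase}) holds because $\sqrt2/6<1/4$. So the distance after this sweep is at most $1/2$.

Write $\epsilon':=\sqrt\epsilon/10$. A later sweep that starts at distance at most $1/2$ has $\mu\le0.6$, and (\ref{ecase}) holds again. By induction, the distance after $t$ successful sweeps is at most $\min\{1/2,\ \epsilon'+2^{-t}\}$.

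The last sweep therefore has $\mu\le2\epsilon'+2^{-\tau}\le0.7\sqrt\epsilon$, and so $(1-\mu^2)^{-1/2}\le1+\epsilon$. The union bound over the sweeps completes the proof.
\end{proof}

The hypotheses can also be expressed through the crude train alone.

\begin{corollary}
Let $X_0\in\mathcal M$ satisfy $\sigma(X_0)>0$ and $\nF{T-X_0}\le\sigma(X_0)/10$. Then Thm.~\ref{tgap} applies to the frame of $X_0$ with $\delta=1/4$.
\end{corollary}

\begin{proof}
Write $s:=\sigma(X_0)/10$. Then $e\le s$ and $\nF{X_0-X^*}\le2s$. Weyl's inequality gives $\sigma\ge8s\ge8e$. By Lemma~\ref{lgrow} the distance is at most $1/4$, and $6/\sqrt{15/16}<8$.
\end{proof}

\section{Lower bounds}\label{slow}

In this section algorithms may be randomized and adaptive, may use unlimited time, and may output any tensor. Let $\bu_0,\dots,\bu_{n-1}$ be the coordinate vectors of $\R^n$. Write $z_k:=\bu_0^{\otimes(d-k)}$, so that $z_d=1$.

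\subsection{The Main Theorem is sharp}

\begin{theorem}\label{tlow}
Let $n\ge3$, $1\le L<d$, and $\delta,\kappa\in(0,1)$. There is a frame of width $2$ with the following property. Any algorithm that, for every $T$ and with probability at least $2/3$, outputs $Y$ such that
$$\nF{T-Y}^2\le\frac{1-\kappa}{1-\delta^{2L}}\,\opt_\delta(T)^2$$
must read at least $\frac23(n-2)^{L+1}-\frac1\kappa$ entries in the worst case.
\end{theorem}

\begin{proof}
Let $W_k$ have the two columns $z_k$ and $\bu_1\otimes z_{k+1}$. Both lie in $\R^n\otimes z_{k+1}$, and so these matrices form a frame. For $s\in\{2,\dots,n-1\}^{L+1}$ let
$$T_s:=\bu_{s_1}\otimes\dots\otimes\bu_{s_{L+1}}\otimes z_{L+1}.$$
The frame does not depend on $s$. By Lemma~\ref{lspike} with $N=(n-2)^{L+1}$, it suffices to prove that $\opt_\delta(T_s)^2\le1-\delta^{2L}$.

Define unit vectors by $v_{L+1}:=z_{L+1}$ and
$$v_k:=\sqrt{1-\delta^2}\;\bu_1\otimes z_{k+1}+\delta\;\bu_{s_{k+1}}\otimes v_{k+1},\qquad k=L,\dots,1.$$
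Let $X:=\delta^L\,\bu_{s_1}\otimes v_1$. Since $\ip{T_s}{\bu_{s_1}\otimes v_1}=\delta^L$, we have $\nF{T_s-X}^2=1-\delta^{2L}$.

For $k\le L$, both $z_k$ and $v_k$ lie in $\R^n\otimes{\rm span}(z_{k+1},v_{k+1})$. By induction, $\row(X_{[k]})$ is contained in ${\rm span}(z_k,v_k)$ for $k\le L$ and in ${\rm span}(z_k)$ for $k>L$. For $k\le L$ the vectors $z_k$ and $v_k$ are orthonormal. The first lies in $\range(W_k)$, and the second lies at distance $\delta$ from it. Hence $X\in\cX_\delta$.
\end{proof}

\begin{corollary}[The exact trade-off]\label{ctrade}
Fix $d\ge2$, $r\ge2$, $\delta\in(0,1)$, and a real $\alpha\in[1,d)$. Consider the error ratios that can be guaranteed with probability $2/3$, for all $n$, all tensors, and all frames of widths at most $r$, by reading $O(n^\alpha)$ entries. Their infimum equals
$$\big(1-\delta^{2\lfloor\alpha\rfloor}\big)^{-1/2}.$$
\end{corollary}

\begin{proof}
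Let $L:=\lfloor\alpha\rfloor$. Thm.~\ref{tmain} attains every larger ratio by reading $O(n^L)$ entries. Thm.~\ref{tlow} excludes every smaller ratio, because $n^\alpha=o(n^{L+1})$.
\end{proof}

\subsection{Comparison with the global optimum}

The train $X$ in the last proof is not a best approximation of $T_s$. We now show that, for $\delta$ close to $1$, a large loss remains even under the promise that the best approximation lies in $\cX_\delta$. Write $\gamma:=\sqrt{1-\delta^2}$, so that a single sweep has ratio about $1/\gamma$.

\begin{theorem}\label{tlow2}
Let $L\ge1$, $d\ge L+2$, and $n\ge2$, and let $\gamma>0$ be sufficiently small in terms of $d$. Consider the frame $W_k=z_k$ of width $1$. There is a distribution of tensors $T$, all of whose best rank-one approximations $X^*$ lie in $\cX_\delta$, with the following property. The output $Y$ of any algorithm reading at most $q$ entries satisfies
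$$\nF{T-Y}>4^{-d}\,\gamma^{-(d-L)/(d-1)}\,\nF{T-X^*}$$
with probability at least $1-q(n-1)^{-L-1}-d/(n-1)$.
\end{theorem}

\begin{proof}
Let $t:=2\gamma^{1/(d-1)}$ and $\omega:=2^{d/2}t^{d-L}$. For small $\gamma$ we have $t<1$ and $\omega\le t/8$. Draw $s$ uniformly from $\{1,\dots,n-1\}^d$ and let
$$x_j:=t\,\bu_0+\sqrt{1-t^2}\;\bu_{s_j},\qquad X:=x_1\otimes\dots\otimes x_d .$$
Obtain $T=T_s$ from $X$ by setting to $0$ every entry that has at most $L$ nonzero indices. This changes at most $2^d$ entries, each by at most $t^{d-L}$. Hence $\nF{T-X^*}\le\nF{T-X}\le\omega$ and $\nF{X-X^*}\le2\omega$.

In particular $X^*\ne0$. Let $x_j^*$ be its unit factors. Project the $j$th mode of $X-X^*$ onto the orthogonal complement of $x_j^*$. This shows that the sine of the angle between $x_j$ and $x_j^*$ is at most $2\omega$. Therefore $|\ip{x_j^*}{\bu_0}|\ge t-4\omega\ge t/2$. The cosine of the angle between $\row(X^*_{[k]})$ and $z_k$ is thus at least $(t/2)^{d-1}=\gamma$, and so $X^*\in\cX_\delta$.

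Fix the random choices of the algorithm, and let $Y_0$ be its output on the zero tensor. Any fixed entry of $T_s$ is nonzero with probability at most $(n-1)^{-L-1}$. So the output on $T_s$ equals $Y_0$ except with probability $q(n-1)^{-L-1}$.

If $s$ and $s'$ differ in every position, then $T_s$ and $T_{s'}$ have disjoint supports, and so $\nF{T_s-T_{s'}}>1$. Hence any two strings $s$ with $\nF{T_s-Y_0}\le1/2$ agree in some position. Such strings have total probability at most $d/(n-1)$.

Outside these two events, $\nF{T-Y}>1/2\ge\nF{T-X^*}/(2\omega)$. Finally, $1/(2\omega)\ge4^{-d}\gamma^{-(d-L)/(d-1)}$.
\end{proof}

For $d=3$ and $L=1$, the theorem shows that the ratio $1/\gamma$ is optimal up to a constant factor for algorithms reading $o(n^2)$ entries, even under this promise. By taking $d$ large, we see that no algorithm reading $f(d,\gamma)\,n^{O(1)}$ entries guarantees a ratio of $\gamma^{-c}$ for a fixed $c<1$.

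\section{Conclusions}\label{sconc}

A crude train at any fixed principal angle distance below $1$ removes the exponential cost of approximating a tensor from its entries. One randomized cross sweep has an error ratio independent of the order. Each further power of $n$ in the cost multiplies the effective distance by $\delta$, and no algorithm does better. Under a gap assumption, ordinary sweeps converge linearly to within any prescribed factor of the global optimum.

Several questions remain. We have not optimized the powers of $d$, $r$, and $1/\epsilon$, and we have not tested the algorithm numerically. For $L\ge2$ we do not know whether the optimal ratio can be reached efficiently without increasing the ranks. For $\delta\le1/2$, our lower bounds do not decide whether the promise that the global optimum lies in $\cX_\delta$ allows the ratio $1+\epsilon$ at a cost polynomial in all parameters with no gap. Finally, our proofs use the linear order of a train, and it would be interesting to find the trade-off for general tree networks.

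\appendix
\section{Proof of Lemma \ref{lsamp}}

Part (i) is the variance calculation of \cite{DKM06}. Let $f_i$ be the columns of $F$. The matrix $FS^TSW$ is the average of $l$ independent copies of a matrix that equals $f_iw_i^T/\pi_i$ with probability $\pi_i$. Its mean is $FW$, because $\pi_i=0$ only if $w_i=0$. Its expected squared deviation from the mean is at most
$$\frac1l\sum_{i:\,\pi_i>0}\frac{\|f_i\|^2\|w_i\|^2}{\pi_i}\le\frac pl\,\nF F^2 .$$

For part (ii) we use the matrix Chernoff bound \cite{T12}. Let independent positive semidefinite $p\times p$ matrices have norms at most $\beta$, and let their sum have mean $I$. Then for $0<u<1$ the least eigenvalue of the sum is at most $1-u$ with probability at most $p\exp(-u^2/(2\beta))$. The matrix $W^TS^TSW$ is such a sum, with terms $w_iw_i^T/(l\pi_i)$ of norm $p/l$. Take $u=1/2$. \qed

\begin{thebibliography}{WNVC13}

\bibitem[BEU23]{BEU23} M. Bachmayr, H. Eisenmann, A. Uschmajew, Dynamical low-rank tensor approximations to high-dimensional parabolic problems: existence and convergence of spatial discretizations, preprint, 2023.

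\bibitem[BRMR24]{BRMR24} V. Bharadwaj, B. T. Rakhshan, O. A. Malik, G. Rabusseau, Efficient leverage score sampling for tensor train decomposition, {\em NeurIPS}, 2024.

\bibitem[CDF26]{CDF26} P. Cazeaux, M.-S. Dupuy, R. Figueroa Justiniano, Linear-scaling tensor train sketching, arXiv:2603.11009, 2026.

\bibitem[CLX22]{CLX22} J.-F. Cai, J. Li, D. Xia, Provable tensor-train format tensor completion by Riemannian optimization, {\em J. Mach. Learn. Res.} 23, 2022.

\bibitem[DKM06]{DKM06} P. Drineas, R. Kannan, M. W. Mahoney, Fast Monte Carlo algorithms for matrices I: approximating matrix multiplication, {\em SIAM J. Comput.} 36, 2006.

\bibitem[DMM08]{DMM08} P. Drineas, M. W. Mahoney, S. Muthukrishnan, Relative-error CUR matrix decompositions, {\em SIAM J. Matrix Anal. Appl.} 30, 2008.

\bibitem[FV12]{FV12} A. J. Ferris, G. Vidal, Perfect sampling with unitary tensor networks, {\em Phys. Rev. B} 85, 2012.

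\bibitem[GL13]{GL13} G. H. Golub, C. F. Van Loan, {\em Matrix Computations}, 4th ed., Johns Hopkins University Press, 2013.

\bibitem[GLD22]{GLD22} A. Gleis, J.-W. Li, J. von Delft, Projector formalism for kept and discarded spaces of matrix product states, {\em Phys. Rev. B} 106, 2022.

\bibitem[HMT11]{HMT11} N. Halko, P.-G. Martinsson, J. A. Tropp, Finding structure with randomness, {\em SIAM Review} 53, 2011.

\bibitem[HNP23]{HNP23} C. Haberstich, A. Nouy, G. Perrin, Active learning of tree tensor networks using optimal least squares, {\em SIAM/ASA J. Uncertain. Quantif.} 11, 2023.

\bibitem[HQS26]{HQS26} D. Hayes, J.-M. Qiu, T. Shi, An efficient projection enhanced interpolation based tensor train decomposition, arXiv:2602.07653, 2026.

\bibitem[HRS12]{HRS12} S. Holtz, T. Rohwedder, R. Schneider, The alternating linear scheme for tensor optimization in the tensor train format, {\em SIAM J. Sci. Comput.} 34, 2012.

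\bibitem[KVV23]{KVV23} D. Kressner, B. Vandereycken, R. Voorhaar, Streaming tensor train approximation, {\em SIAM J. Sci. Comput.} 45, 2023.

\bibitem[LOV15]{LOV15} C. Lubich, I. V. Oseledets, B. Vandereycken, Time integration of tensor trains, {\em SIAM J. Numer. Anal.} 53, 2015.

\bibitem[LP]{LP} Q. Luan, V. Y. Pan, Superfast iterative refinement of low rank approximation of a matrix based on the ALS method and random sampling, arXiv:1906.04929.

\bibitem[N19]{N19} A. Nouy, Higher-order principal component analysis for the approximation of tensors in tree-based low-rank formats, {\em Numer. Math.} 141, 2019.

\bibitem[O11]{O11} I. V. Oseledets, Tensor-train decomposition, {\em SIAM J. Sci. Comput.} 33, 2011.

\bibitem[Os19]{Os19} A. I. Osinsky, Tensor trains approximation estimates in the Chebyshev norm, {\em Comput. Math. Math. Phys.} 59, 2019.

\bibitem[OT10]{OT10} I. V. Oseledets, E. E. Tyrtyshnikov, TT-cross approximation for multidimensional arrays, {\em Linear Algebra Appl.} 432, 2010.

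\bibitem[Q22]{Q22} Z. Qin, A. Lidiak, Z. Gong, G. Tang, M. B. Wakin, Z. Zhu, Error analysis of tensor-train cross approximation, {\em NeurIPS}, 2022.

\bibitem[RU13]{RU13} T. Rohwedder, A. Uschmajew, On local convergence of alternating schemes for optimization of convex problems in the tensor train format, {\em SIAM J. Numer. Anal.} 51, 2013.

\bibitem[S14]{S14} D. V. Savostyanov, Quasioptimality of maximum-volume cross interpolation of tensors, {\em Linear Algebra Appl.} 458, 2014.

\bibitem[T12]{T12} J. A. Tropp, User-friendly tail bounds for sums of random matrices, {\em Found. Comput. Math.} 12, 2012.

\bibitem[WNVC13]{WNVC13} S. Wouters, N. Nakatani, D. Van Neck, G. K.-L. Chan, Thouless theorem for matrix product states and subsequent post density matrix renormalization group methods, {\em Phys. Rev. B} 88, 2013.

\end{thebibliography}
\end{document}
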